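# Optimally Competitive Change Detection using Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler can download only a fraction $r$ of its $n$ pages in each cycle, and it learns that a page has changed only by downloading it. Cho and Ntoulas proposed steering the crawler by sampling each site, and they analyzed a single cycle. We study $T$ cycles, with changes that are arbitrary but do not react to the crawler. Our benchmark is an oracle that knows every future change and divides its budget among the sites.

We determine the best worst-case fraction of the oracle's performance that a crawler can guarantee, up to an additive error that vanishes when the budget per site is much larger than $\log nT$. For the number of detected changes the fraction is $1-1/e$, while the greedy policy can fall to $1/2$. For freshness it is $\Theta(1/\log(1/r))$ as $r\to0$, and it is attained by favoring sites whose samples are *unchanged*. Neither fraction improves if the sites announce their changes.

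For detected changes, the crawler does not even need to be given a grouping. Solving one polynomial-size convex program per sample, it approaches $1-1/e$ of an oracle that uses the best $k$ groups in hindsight, for fixed $k$ and $r$ and polynomially related large $n$ and $T$.

## 1 Introduction

Web archives, search engines and data warehouses hold copies of data that other people update. They rarely have the bandwidth to check everything. A version that is overwritten before it is downloaded is lost, and a copy that is not refreshed stays out of date.

Cho and Ntoulas [7] suggested sampling a few pages from each site and using the outcome to allocate the remaining downloads. They showed that, after equal samples, the best allocation for the current cycle is *greedy*: download the sites with the most changed samples. In their experiments greedy came fairly close to an oracle. They asked how to combine sampling with change frequencies that may drift, and whether pages should be grouped by site, directory or content.

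The objective of [7], however, is an average over many cycles, and each download alters what later downloads can find. Most subsequent theory either assumes Poisson changes or compares with a fixed vector of download frequencies [2, 12, 20]. Neither approach measures the ability to notice that a site is active *now*, which is the main attraction of sampling. We therefore compare with an oracle that may reallocate its budget in every cycle, knowing the whole future.

How close can a sampling-based policy come to this oracle? How much of the gap is due to not being told about changes, and how much to not knowing the future? Must the grouping be chosen in advance? We answer these questions as follows.

- Section 2 defines the model. The change history is arbitrary but fixed in advance.
- Sections 3.1–3.3 present the *phase* policy. It detects nearly $1-1/e$ of the changes that the oracle detects, minus $O(\log(e/r))$ changes per site per cycle, however large the sites are. The main idea is to schedule downloads so that a single changed/unchanged bit gives an unbiased estimate of the right priority, which depends on a change time that the crawler never sees.
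- Section 3.4 obtains the same ratio against unknown groupings combined with drifting page frequencies, with a different additive error. This addresses both questions of [7].
- Section 3.5 presents a policy that keeps an $\Omega(1/\log(e/r))$ fraction of the oracle's freshness, up to an additive error. It uses no history.
- Section 4 shows that both ratios are optimal for small $r$, even with change notifications. It also shows that a loss of order one change per site per cycle is then unavoidable.

Thus, once the budget per site is more than logarithmic, sampling achieves the same worst-case ratios as notification (for freshness, up to a constant factor). The results are theoretical, and the constants other than $1-1/e$ are not optimized.

## 2 Framework

We mirror $n$ pages from $M$ sites of sizes $N_1,\dots,N_M$ for $T\ge2$ cycles. In each cycle we may download $R\le n$ pages. These parameters are known, and Table 1 lists our notation.

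A *change history* is an arbitrary set of pairs $(p,t)$, meaning that page $p$ changes just before cycle $t$. It does not depend on the random choices of the policy. Each change starts a *version* $v$, whose lifetime $I_v$ consists of the cycles before the next change of that page. A page is *stale* if it has changed since its last download, and *fresh* otherwise. Before any change, all pages are fresh.

As in [7], a sample costs one download. A second request for a page in the same cycle is free and reports no change.

| Notation | Meaning |
|---|---|
| $n,\ M,\ T$ | Numbers of pages, sites and cycles |
| $R$ | Downloads per cycle |
| $N=n/M$ | Average site size |
| $r=R/n$ | Resource ratio |
| $Nr=R/M$ | Downloads per site per cycle |
| $CR,\ F$ | Expected ChangeRatio and freshness of a policy |
| $CR^*,\ F^*$ | The same for the site oracle |

Table 1: Notation.

### 2.1 Download policies

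We distinguish three levels of knowledge.

1. A *pull policy* learns from each download only whether the page was stale. All our policies are of this kind.
2. A *notified policy* is told of every change when it happens, but must still pay for downloads.
3. A *schedule* is a matrix $y\in[0,1]^{n\times T}$ with $\sum_p y_{p,t}\le R$ for all $t$. It may be chosen with knowledge of the whole history. We read $y_{p,t}$ as the probability of downloading $p$ in cycle $t$. In a *site schedule*, $y_{p,t}$ depends only on $t$ and the site of $p$.

### 2.2 Evaluation metrics

1. *ChangeRatio* [7]. A download detects a change if the page was stale. We let $CR$ be the expected number of detected changes divided by $RT$, so unused budget counts as wasted. For a schedule we put
$$CR(y)=\frac1{RT}\sum_v\min\Big\{1,\sum_{t\in I_v}y_{p(v),t}\Big\},$$
where $p(v)$ is the page of version $v$.

2. *Freshness* [6]. We let $F$ be the expected fraction of fresh pages at the end of a cycle, averaged over the cycles. For a schedule we put $F(y)=\frac1{nT}\sum_{p,t}f_{p,t}(y)$. Here $f_{p,t}(y)=1$ if $p$ has not changed by cycle $t$. Otherwise $f_{p,t}(y)=\min\{1,\sum_{\tau=b}^t y_{p,\tau}\}$, where $b$ is the first cycle of the current version.

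These formulas are exact for 0/1 schedules. By the union bound, they are upper bounds for every randomized procedure with download probabilities $y$.

The *site oracle* uses the best site schedule for the given history and metric. We write $CR^*$ and $F^*$ for its values, and $F^*(R')$ for its freshness when its budget is $R'$. The stronger oracle that picks individual pages cannot be matched within any constant factor (Section 4.2).

## 3 Sampling-based policies

### 3.1 Is greedy good enough?

In the next two examples, greedy is given the exact number of stale pages in every site for free. There are $M$ sites of $N$ pages each, and $R=N$.

**Example 1** Let $T=2M-1$. All pages of sites $1,\dots,M-1$ change before cycle 1. A fixed set of $N-1$ pages of site $M$ changes before each of the first $M$ cycles. Greedy reaches site $M$ only in cycle $M$, and it detects fewer than $MN$ changes. The oracle downloads site $M$ for $M$ cycles and the other sites afterwards, so it detects $(2M-1)N-M$. For large $M$ and $N$, greedy obtains only half as much. □

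**Example 2** All pages of site 1 change before every cycle. In each other site, $N-1$ pages change before cycle 1 and never again. Greedy never leaves site 1, so its freshness is at most $r+1/N$. The oracle's freshness tends to 1 as $T$ grows. □

### 3.2 The phase policy

Example 1 suggests looking beyond whether a page is stale, at how much attention its current version has already received. We cannot compute this, because we do not know when the version began. We now arrange the downloads so that we can estimate it.

Throughout Sections 3.2–3.4 we assume
$$0<\varepsilon\le\tfrac14,\qquad R\ge4\varepsilon^{-2}\ln(nT).\tag{1}$$
Put $s=\lfloor\varepsilon R\rfloor$ and $\sigma=1-2\varepsilon$. Then $s\ge\varepsilon R/2\ge1/\varepsilon$.

The policy in Figure 1 calls a subroutine, the *allocator*. In each step the allocator proposes rates $x\in[0,1]^n$ with $\sum_px_p\le R$, and then draws a page to sample. Its *view* consists only of the pages sampled so far and the reports on them. In particular, it is not told the outcomes of the downloads in line [5].

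> **Algorithm 3.1 Phase policy**
>
> [1] Give each page $p$ an independent uniform *phase* $u_p\in[0,1)$.
>
> [2] In each cycle, repeat lines [3]–[5] $s$ times. Each repetition is a *step*.
>
> [3] Obtain rates $x$ and a page $q$ from the allocator.
>
> [4] Download $q$. Report $g=e^{u_q}/(e-1)$ if it was stale, and $g=0$ otherwise. Redraw $u_q$ uniformly.
>
> [5] For each page $p$, add $\sigma x_p/s$ to $u_p$. If now $u_p\ge1$, download $p$ and subtract 1 from $u_p$.
>
> If a cycle is about to exceed $R$ downloads, use round-robin from then on.

Figure 1: The phase policy.

For the analysis, consider the run that ignores the budget limit, and give each page a *credit* $a_p$. It starts at 1, drops to 0 when $p$ changes, and becomes 1 when $p$ is sampled. In line [5] it becomes $\min\{1,a_p+\sigma x_p/s\}$. The policy does not know the credits. Define
$$\psi(a)=\frac{e-e^a}{e-1}\qquad(0\le a\le1).$$

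**Lemma 1 (What a sample reveals)** *Fix the change history. Between any two lines of the algorithm:*

*(a) page $p$ is stale if and only if $u_p\ge a_p$;*

*(b) given the allocator's view, the phases are independent and uniform.*

*Consequently, given the view and the sampled page $q$, the report has expectation $\psi(a_q)$.* □

**Proof** See Appendix. ■

The function $\psi$ is the priority function of online budgeted allocation [15, 5]. The lemma lets an allocator optimize it without knowing any change time.

Let $\ell_j$ be the vector $(\psi(a_p))_p$ at the start of step $j$. Let $x_j$ be the rates in that step, and let $y_j$ be the column of schedule $y$ for the cycle containing it.

**Lemma 2 (From allocators to policies)** *Suppose that, for a schedule $y$ and some $B\ge0$,*
$$\frac1s\sum_j\mathbb E\langle x_j,\ell_j\rangle\ \ge\ \frac{1-\varepsilon}s\sum_j\mathbb E\langle y_j,\ell_j\rangle-B.\tag{2}$$
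*Then the phase policy, with the budget limit enforced, satisfies*
$$CR\ \ge\ \Big(1-\frac1e-2\varepsilon\Big)CR(y)-\frac{B+1}{RT}.\qquad\square$$

**Proof** See Appendix. ■

### 3.3 Allocating among known sites

The *site allocator* resets a weight $W_i$ to 1 for each site at the start of every cycle. It gives every page of site $i$ the rate $\min\{1,\theta W_i\}$, with $\theta$ chosen so that the rates sum to $R$. It samples a uniform page of a uniform site $i$, and multiplies $W_i$ by $1+\varepsilon g$.

**Theorem 1 (ChangeRatio)** *Under (1), for every change history, the phase policy with the site allocator satisfies*
$$CR\ \ge\ \Big(1-\frac1e-2\varepsilon\Big)CR^*-\frac{3\ln(e/r)}{\varepsilon^2Nr}.\qquad\square$$

**Proof** See Appendix. ■

The error is governed by $Nr$, the quantity that also governs the sample size in [7]. The theorem assumes no similarity among the pages of a site and no regularity over time. The policy stores one number per page and one per site.

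### 3.4 Sampling without a given grouping

Theorem 1 applies to any known partition, such as directories. When several ways of organizing the downloads are plausible, we can compete with all of them.

Let $\Pi$ be a finite family of schedules. The *family allocator* uses multiplicative weights [13]. It starts with equal weights on $\Pi$ and proposes the weighted average of the current columns. It samples a uniform page $q$, and multiplies the weight of each $y$ by $1+\varepsilon g\,y_{q,t}$.

**Theorem 2 (Any family of schedules)** *Under (1), for every change history, the phase policy with the family allocator satisfies*
$$CR\ \ge\ \Big(1-\frac1e-2\varepsilon\Big)\max_{y\in\Pi}CR(y)-\frac{1+2\varepsilon^{-2}r^{-1}\ln|\Pi|}{RT}.\qquad\square$$

**Proof** See Appendix. ■

For fixed $\varepsilon$, the error vanishes whenever $\ln|\Pi|=o(rRT)$. The competitor may therefore use many new bits of foresight in every cycle. This allocator cannot handle all groupings efficiently, since there are exponentially many. We treat that case separately.

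In a *hybrid schedule with $k$ groups and $D$ moves*, page $p$ carries in cycle $t$ a group $\gamma_{p,t}\in\{1,\dots,k\}$ and a frequency $\phi_{p,t}\in[0,1]$, and
$$y_{p,t}=\phi_{p,t}\,z_{\gamma_{p,t},\,t}.$$
The group intensities $z_{\gamma,t}\in[0,1]$ may vary freely from cycle to cycle, subject to the budget. The pairs $(\gamma_{p,t},\phi_{p,t})$ change at most $D$ times in total, over all pages.

Taking $\phi\equiv1$ and $D=0$ gives the site oracle of an arbitrary partition into $k$ groups. Taking $k=1$ and $z\equiv1$ gives frequency-based schedules with $D$ frequency updates.

**Theorem 3 (Unknown groups and drifting frequencies)** *Assume (1) and let $k\le n$. There is an allocator, given $k$ but no groups, frequencies or $D$, that solves one convex program of size polynomial in $n$ and $T$ per step and has the following guarantee. For every change history and every hybrid schedule $y$ with $k$ groups and $D$ moves,*
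$$CR\ \ge\ \Big(1-\frac1e-2\varepsilon\Big)CR(y)-O\!\left(\frac{k\log^3(nT)}{\varepsilon^2r^3}\Big(\frac1n+\frac1T+\frac D{nT}\Big)\right).\qquad\square$$

**Proof** See Appendix. ■

The term $1/n$ pays for learning, in each cycle, which groups are active. The term $1/T$ pays for learning the group and frequency of each page, and the last term pays for drift. One procedure does all three, so no transition between a sampling stage and a frequency stage has to be chosen.

### 3.5 Sampling for freshness

For freshness, a download is worth the time for which the copy stays valid, and this is unknown when we download. The *proportional* policy of [7] favors sites with many changed samples. The policy in Figure 2 reverses that rule. It uses $\lambda=2\ln(nT)$.

> **Algorithm 3.2 Fresh-proportional policy** (one cycle)
>
> [1] From each site $i$, download a uniformly random set of $s_i=\lceil rN_i/4\rceil$ pages. Let $U_i$ be the number found unchanged.
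>
> [2] Put $w_i=(U_i+2\lambda)N_i/s_i$ and $P=4\big(1+\sum_iw_i/R\big)$.
>
> [3] From each site $i$, download a uniformly random set of $\min\{N_i,\lceil w_i/P\rceil\}$ pages, drawn afresh from the whole site.

Figure 2: The fresh-proportional policy.

Each of lines [1] and [3] uses at most $R/4+M$ downloads. The policy therefore respects the budget when $Nr\ge4$.

**Theorem 4 (Freshness)** *There is an absolute constant $c$ such that, if $Nr\ge4$, then for every change history and every $1\le R'\le R$ the fresh-proportional policy satisfies*
$$F^*(R')\ \le\ F+c\,\frac{R'}R\,\ln\frac{12n}{R'}\,\Big(F+\frac{\ln(nT)}{Nr}\Big).$$
*In particular,*
$$F\ \ge\ \frac{F^*}{1+c\ln(12/r)}-\frac{\ln(nT)}{Nr}.\qquad\square$$

**Proof** See Appendix. ■

Intuitively, freshness spreads through a stable site like an epidemic. Copies that stay fresh attract downloads, which create more fresh copies. Starting from a share of about $r$, the site is covered after about $\log(1/r)$ doublings. Doubling is slow only when $P$ is large, and then, apart from the terms in $\lambda$, many other pages are already fresh.

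The first inequality also shows how bandwidth substitutes for foresight. With $(c/\delta)\ln(12n/R')$ times the oracle's budget, the policy comes within a factor $1+\delta$ of the oracle, up to the additive error.

## 4 Lower bounds

In this section all sites have $N$ pages, and policies may be randomized.

### 4.1 The ratio for detected changes

**Theorem 5** *For every $\delta>0$ there are $M$, $T_0$ and $c>0$ with the following property. For all $N$, with $R=N$ and $T$ any multiple of $T_0$, every notified policy has a history on which $CR^*\ge c$ and $CR\le(1-1/e+\delta)CR^*$.* □

**Proof** See Appendix. ■

We deduce this from Bienkowski's lower bound for packet buffering [4]. Since $N$ is arbitrary, no vanishing additive term can improve the ratio in Theorem 1.

### 4.2 The cost of sampling

**Theorem 6** *For every $\alpha\in(0,1)$ there are $L$ and $c>0$ with the following property. Suppose that $r\le c$, that $1/r$ is an integer dividing $M$, that $Nr\ge1$, and that $L$ divides $T$. Then every pull policy has a history on which*
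$$CR\ \le\ \alpha\,CR^*-\frac c{Nr}.\qquad\square$$

**Proof** See Appendix. ■

For fixed $\varepsilon$, the additive term of Theorem 1 is thus optimal up to the factor $\ln(e/r)$. Taking $N=1/r$ also shows that a page-level oracle cannot be matched within any constant factor and a vanishing error, however large $R$ is.

### 4.3 The ratio for freshness

**Theorem 7** *Let $h\ge1$ be an integer such that $2^h$ divides $M$, $T\ge6h$ and $R'=n/2^h\le R$. Every notified policy has a history on which*
$$F^*(R')\ \ge\ \frac{hR'}{8R}\,F+\frac h{2^{h+2}}.\qquad\square$$

**Proof** See Appendix. ■

For $R'=R$ we have $h=\log_2(1/r)$, so the ratio in Theorem 4 is optimal up to a constant. Moreover, a constant ratio requires $\Omega(\log(n/R'))$ times the oracle's budget.

## 5 Related work

References [6, 2] optimize freshness for Poisson changes with known rates. Reference [6] already observed that favoring fast-changing pages can harm freshness. Upadhyay et al. [20] learn unknown Poisson rates.

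Kolobov, Bubeck and Zimmert [12] allow adversarially varying costs and obtain $O(T^{2/3})$ regret against a fixed vector of refresh rates. They estimate gradients by probing at a uniform time within a refresh interval, which is the closest precedent for Lemma 1. Their guarantee loses no constant factor, but their benchmark is static. Against our benchmark, Section 4 shows that such a loss is necessary.

WIC [16] is a greedy monitoring algorithm with approximation ratio 2, and it is supplied with change probabilities. With notifications and one page per site, detecting changes is the problem of serving unit buffers, whose optimal ratio is $1-1/e$ [3, 4]. For larger sites with notifications, a fractional $1-1/e$ guarantee follows from Patton's general allocation theorem [17]. The algorithms of [3, 17] observe their input. Our contribution in Theorems 1–3 is to reach this ratio from one bit per download, under a hard budget, and without a given grouping.

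Several of our tools are borrowed. The function $\psi$ and the accounting in Lemma 2 come from [15, 5]. Rounding with a random phase is systematic sampling [14]. Streeter and Golovin [18] use no-regret learners inside an approximation algorithm. The allocator of Theorem 3 adapts the matrix prediction method of Hazan, Kale and Shalev-Shwartz [9], which builds on [19]. Herbster, Pasteris and Pontil [10] use related methods to learn hidden block structure.

The exponential growth behind Theorem 4 is reminiscent of the method of Awerbuch et al. [1] for picking a winner. We know of no earlier logarithmic guarantee for freshness against a clairvoyant schedule, with or without notifications.

## 6 Conclusion and future work

We determined how close sampling can come to a site oracle under arbitrary, non-reacting changes. With a more than logarithmic budget per site, the worst-case fractions are $1-1/e$ for detected changes and $\Theta(1/\log(1/r))$ for freshness. The same limits apply to notified policies, so they reflect ignorance of the future. Several questions remain.

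- Theorem 4 needs known sites. Can the same freshness ratio be obtained against the best unknown grouping?
- The convex programs of Theorem 3 are far too large for a Web-scale crawler. Is there an allocator with a similar guarantee and near-linear time per cycle?
- The ratio $1-1/e$ is tight as $r\to0$. What is the best ratio for a fixed $r$, and what is it for the age metric of [6]?

## A Proofs of the theorems

### A.1 The phase policy

**Proof of Lemma 1** Statement (a) holds initially and after a sample, when the page is fresh and $a_p=1$. It holds after a change, when the page is stale and $a_p=0$.

Consider an advance by $\delta<1$ in line [5]. If the phase wraps around, the page becomes fresh. Its new phase is below $\delta$, and hence below its new credit. If the phase does not wrap, the page keeps its status. Since $u_p+\delta<1$ in that case, we have $u_p+\delta\ge\min\{1,a_p+\delta\}$ exactly when $u_p\ge a_p$. This proves (a).

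We prove (b) by induction. As the history is fixed, the view determines all rates and credits. The choice of $q$ uses fresh randomness. By (a), the report is a function of the view, $q$ and $u_q$, so revealing it leaves the other phases independent and uniform. The phase $u_q$ is then redrawn. Line [5] rotates each phase modulo 1 by an amount determined by the view, which preserves the joint distribution.

The expected report is therefore $\int_{a_q}^1e^u/(e-1)\,du=\psi(a_q)$. ■

**Proof of Lemma 2** We first ignore the budget limit. Let $A_v$ be the credit of $p(v)$ at the end of the lifetime of $v$.

*Detections.* By Lemma 1, given the view, a sample of a page with credit $a$ detects a change with probability $1-a$. An advance by $\delta$ detects one with probability
$$\Pr[u\ge a,\ u+\delta\ge1]=\min\{1-a,\delta\}.$$
In both cases this is the increase in credit. The expected number of detections is thus $\mathit{Det}=\mathbb E\sum_vA_v$.

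Extend $\psi$ by zero above 1, and let $\Psi(a)=\int_0^a\psi$. For $a\in[0,1]$, direct calculation gives $\Psi(a)+1-\psi(a)=\frac e{e-1}a$. With $Z_1=\mathbb E\sum_v\Psi(A_v)$ and $Z_2=\mathbb E\sum_v(1-\psi(A_v))$, we obtain
$$Z_1+Z_2=\frac e{e-1}\,\mathit{Det}.\tag{3}$$

*The left side of (2).* Fix a version $v$ of a page $p$, and a step $j$ in its lifetime. Let $a$ and $a'$ be the credits before and after the step, and let $\delta=\sigma x_{j,p}/s$. Since $a'\ge\min\{1,a+\delta\}$ and $\psi$ is nonincreasing, $\Psi(a')-\Psi(a)\ge\delta\psi(a')$. Hence
$$\frac{x_{j,p}\,\psi(a)}s\le\frac{\Psi(a')-\Psi(a)}\sigma+\frac{\psi(a)-\psi(a')}s.$$
This telescopes over the lifetime of $v$, starting from credit 0. Pages that have never changed contribute nothing, since $\psi(1)=0$. The left side of (2) is therefore at most $Z_1/\sigma+Z_2/s$.

*The right side of (2).* Let $Y_v=\sum_{t\in I_v}y_{p,t}$. The credit never exceeds $A_v$ during the lifetime of $v$. So $v$ contributes to $\frac1s\sum_j\langle y_j,\ell_j\rangle$ at least
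$$Y_v\psi(A_v)\ \ge\ \min\{1,Y_v\}-(1-\psi(A_v)).$$
In expectation, the total is at least $RT\cdot CR(y)-Z_2$.

Substituting both bounds in (2) and using $1/s\le\varepsilon$ gives
$$(1-\varepsilon)RT\cdot CR(y)-B\ \le\ Z_1/\sigma+Z_2\ \le\ (Z_1+Z_2)/\sigma.$$
Now $(1-1/e)(1-2\varepsilon)(1-\varepsilon)\ge1-1/e-2\varepsilon$. So (3) yields
$$\mathit{Det}\ge(1-1/e-2\varepsilon)RT\cdot CR(y)-B.$$

*The budget.* Fix a cycle. Its sampled pages cost at most $s$ downloads in total. Any other page $p$ advances during the cycle by some total $\delta_p\le\sigma$, and it is downloaded exactly when its final phase is below $\delta_p$.

Given the view at the end of the cycle, these events are independent by Lemma 1(b), and their expected number is at most $\sigma R$. An overflow requires more than $R-s\ge\sigma R+\varepsilon R$ of them. By Bernstein's inequality and (1), this has probability at most
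$$\exp\Big(-\frac{\varepsilon^2R^2}{2(\sigma R+\varepsilon R/3)}\Big)\le e^{-\varepsilon^2R/2}\le(nT)^{-2}.$$
The runs with and without the limit agree unless some cycle overflows, and there are at most $nT$ versions. Enforcing the limit thus loses at most $T(nT)^{-2}\cdot nT\le1$ detection in expectation. ■

### A.2 The allocators

For symmetric matrices, write $X\bullet Y=\operatorname{Tr}(XY)$. For $X\succeq0$ and $Y\succ0$, write
$$\Delta(X,Y)=\operatorname{Tr}(X\ln X-X\ln Y-X+Y)\ge0.$$
All three allocators are instances of the following standard bound (compare [19, 9]).

**Lemma 3** *Let $\mathcal K$ be a closed convex set of positive semidefinite matrices that contains a positive multiple $X_0$ of the identity. For symmetric matrices $Q_1,\dots,Q_J$, let $X_j$ minimize*
$$\Phi_j(X)=\Delta(X,X_0)-\sum_{i<j}Q_i\bullet X$$
*over $\mathcal K$. Then every $Y\in\mathcal K$ satisfies*
$$\sum_jQ_j\bullet Y\le\Delta(Y,X_0)+\sum_jX_j\bullet(e^{Q_j}-I).\qquad\square$$

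**Proof** The minimizer exists because $\Phi_j$ is coercive. It is positive definite, because at a singular matrix the derivative of $\Phi_j$ toward $X_0$ is $-\infty$. First-order optimality gives $\Phi_j(X)\ge\Phi_j(X_j)+\Delta(X,X_j)$ on $\mathcal K$.

Let $V=\exp(\ln X_j+Q_j)$. The Golden–Thompson inequality gives $\operatorname{Tr}V\le X_j\bullet e^{Q_j}$, so
$$\Delta(X,X_j)-Q_j\bullet X=\Delta(X,V)+\operatorname{Tr}X_j-\operatorname{Tr}V\ge-X_j\bullet(e^{Q_j}-I).$$
Thus $\Phi_{j+1}(X_{j+1})\ge\Phi_j(X_j)-X_j\bullet(e^{Q_j}-I)$. Sum over $j$, and use $\Phi_1(X_1)=0$ and $\Phi_{J+1}(X_{J+1})\le\Phi_{J+1}(Y)$. ■

Below, $q_j$ and $g_j$ are the sampled page and the report in step $j$. We use $0\le g_j\le2$, and $\ln(1+\varepsilon z)\ge\varepsilon(1-\varepsilon)z$ for $z\in[0,2]$.

**Proof of Theorem 1** Fix an optimal site schedule $y$ and one cycle. Let $\mathcal K$ consist of the diagonal $n\times n$ matrices with entries in $[0,1]$ and trace at most $R$, and let $X_0=rI$. Let $Q_j$ be diagonal, with entry $\ln(1+\varepsilon g_j)$ on every page of the sampled site $i_j$ and zero elsewhere.

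The minimizer in Lemma 3 has entries $\min\{1,re^{-\mu}W_i\}$, where $\mu\ge0$ is the multiplier of the trace constraint. Since all $W_i\ge1$, its trace equals $R$. It therefore coincides with the rates of the site allocator.

If $Y$ is the diagonal matrix of the current column of $y$, then $\Delta(Y,rI)\le R\ln(1/r)+R$. Summing over the steps of the cycle, Lemma 3 gives
$$(1-\varepsilon)\sum_jN_{i_j}g_j\,y_{j,q_j}\le\sum_jN_{i_j}g_j\,x_{j,q_j}+\frac{R\ln(e/r)}\varepsilon.$$
For any vector $z$ determined by the view before step $j$, Lemma 1 shows that $N_{i_j}g_jz_{q_j}$ has conditional expectation $\langle z,\ell_j\rangle/M$. Taking expectations and summing over cycles gives (2) with
$$B=\frac{TMR\ln(e/r)}{\varepsilon s}\le\frac{2TM\ln(e/r)}{\varepsilon^2}.$$
Lemma 2 and $M/R=1/(Nr)$ finish the proof. ■

The other two allocators sample a uniform page, so $g_jz_{q_j}$ has conditional expectation $\langle z,\ell_j\rangle/n$. Suppose that every run satisfies, for some constant $b$,
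$$(1-\varepsilon)\sum_jg_j\,y_{j,q_j}\le\sum_jg_j\,x_{j,q_j}+b.\tag{4}$$
Then (2) holds with $B=nb/s\le2b/(\varepsilon r)$.

**Proof of Theorem 2** Let $\mathcal K$ consist of the nonnegative diagonal matrices of trace 1 indexed by $\Pi$, and let $X_0=I/|\Pi|$. Let $Q_j$ have diagonal entries $\ln(1+\varepsilon g_jy_{j,q_j})$ for $y\in\Pi$.

The minimizers are the normalized weights of the family allocator, and $X_j\bullet(e^{Q_j}-I)=\varepsilon g_jx_{j,q_j}$. A point mass $Y$ has $\Delta(Y,X_0)=\ln|\Pi|$. Lemma 3 gives (4) with $b=\varepsilon^{-1}\ln|\Pi|$, and Lemma 2 applies. ■

**Proof of Theorem 3** *The allocator.* Let $L=\lceil\log_2T\rceil+1$, and consider the dyadic intervals of $\{1,\dots,2^{L-1}\}$. Each cycle lies in $L$ of them, and each interval of cycles is a disjoint union of at most $2L$ of them.

Take an orthonormal basis with one vector $\mathbf e_{p,J}$ for each page $p$ and dyadic interval $J$, and one vector $\mathbf e_t$ for each cycle. The dimension is $d\le5nT$. The vector
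$$\mathbf v_{p,t}=L^{-1/2}\sum_{J\ni t}\mathbf e_{p,J}$$
has unit length and is orthogonal to $\mathbf e_t$.

Put $\beta=\sqrt k$ and $\eta=\varepsilon r/\beta$. Let $\mathcal K$ consist of the matrices $X\succeq0$ such that, for all $p$ and $t$,
$$\mathbf v_{p,t}^\top X\mathbf v_{p,t}\le\beta,\qquad \mathbf e_t^\top X\mathbf e_t\le\beta,\qquad0\le\mathbf v_{p,t}^\top X\mathbf e_t\le1,\qquad\sum_{p'}\mathbf v_{p',t}^\top X\mathbf e_t\le R.$$
This set contains $X_0=I/d$. In step $j$ of cycle $t$, the allocator computes the minimizer $X_j$ of Lemma 3 and proposes the feasible rates
$$x_{j,p}=(1-\varepsilon)\,\mathbf v_{p,t}^\top X_j\mathbf e_t+\varepsilon r.$$
It samples a uniform page $q_j$. With $\mathbf v=\mathbf v_{q_j,t}$, it then sets $Q_j=\frac12\eta g_j(\mathbf v\mathbf e_t^\top+\mathbf e_t\mathbf v^\top)$.

*One step.* We have $\|Q_j\|\le1$, so $e^{Q_j}-I\preceq Q_j+Q_j^2$. Also $Q_j^2=\frac14\eta^2g_j^2(\mathbf v\mathbf v^\top+\mathbf e_t\mathbf e_t^\top)$, which gives $X_j\bullet Q_j^2\le\eta^2\beta g_j=\eta g_j\varepsilon r$. Hence
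$$X_j\bullet(e^{Q_j}-I)\le\eta g_j\big(\mathbf v^\top X_j\mathbf e_t+\varepsilon r\big)\le\frac{\eta\,g_j\,x_{j,q_j}}{1-\varepsilon}.\tag{5}$$

*The competitor.* Let $y$ be a hybrid schedule. We may assume $D\le nT$. The timelines of the pages split into at most $n+D$ segments on which $(\gamma,\phi)$ is constant. Split each segment into at most $2L$ dyadic pieces.

We assign a vector in $\mathbb R^k$ to each basis element:

- If $J$ is a piece for page $p$ with label $(\gamma,\phi)$, then $\mathbf e_{p,J}$ receives $\phi\sqrt{L\beta}$ times the $\gamma$-th unit vector. Otherwise it receives zero.
- The element $\mathbf e_t$ receives $(z_{1,t},\dots,z_{k,t})/\sqrt\beta$.

Let $Y$ be the Gram matrix of these vectors. Exactly one piece for $p$ contains $t$, so
$$\mathbf v_{p,t}^\top Y\mathbf e_t=y_{p,t},\qquad\mathbf v_{p,t}^\top Y\mathbf v_{p,t}\le\beta,\qquad\mathbf e_t^\top Y\mathbf e_t\le k/\beta=\beta.$$
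Thus $Y\in\mathcal K$ and $Q_j\bullet Y=\eta g_jy_{j,q_j}$. The trace of $Y$ is at most $\omega=\beta\big(2L^2(n+D)+T\big)$, so $\Delta(Y,I/d)\le\omega\ln(\omega d)+1$.

Lemma 3 and (5) now give (4) with $b=(\omega\ln(\omega d)+1)/\eta$. Therefore
$$B=O\big(k(n+D+T)\log^3(nT)/(\varepsilon^2r^2)\big),$$
and Lemma 2, with $RT=rnT$, gives the theorem.

The programs need only be solved approximately. Each $X_j$ is defined from the samples and reports alone, so errors do not accumulate. Using feasible rates within $\delta$ of the exact ones adds at most $\delta nT$ to $B$. ■

### A.3 Freshness

Call each execution of line [1] or [3] of Algorithm 3.2 a *round*. The *share* of a round at site $i$ is the number of pages drawn there, divided by $N_i$. It is determined before the pages are drawn.

**Lemma 4** *Fix a site and a range of consecutive rounds. Let $C$ be a set of pages of the site that is determined before the first of these rounds. Let $\xi_k$ be the share of round $k$, and let $c_k$ be the number of pages of $C$ not drawn earlier in the range. Let $H$ be the number of pages of $C$ drawn in the whole range. With probability at least $1-e^{-\lambda}$,*
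$$\sum_kc_k\xi_k\le2(H+\lambda).\qquad\square$$

**Proof** Given the past, the number $H_k$ of new pages of $C$ in round $k$ is hypergeometric with mean $c_k\xi_k$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [11, Theorem 4]. So the conditional expectation of $e^{-H_k}$ is at most
$$\exp(-(1-1/e)c_k\xi_k)\le\exp(-c_k\xi_k/2).$$
Hence $\mathbb E\exp(\frac12\sum_kc_k\xi_k-H)\le1$, and Markov's inequality applies. ■

**Proof of Theorem 4** Put $\kappa=R'/R$ and $\Lambda=\ln(12/(\kappa r))=\ln(12n/R')$. Fix an optimal site schedule with budget $R'$, and write $y_{i,t}$ for its value at site $i$. Write $w_{i,t}$ and $P_t$ for the quantities computed in cycle $t$, and let $W_t=\sum_iw_{i,t}$.

For $\tau\le t$, define:

- $C_i(\tau,t)$, the set of pages of site $i$ that do not change before any of the cycles $\tau+1,\dots,t$;
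- $m_i(\tau,t)$, the number of pages in this set that the policy does not download in cycles $\tau,\dots,t$;
- $S_i(\tau,t)$, the total share at site $i$ of the rounds in cycles $\tau,\dots,t$.

Let $G_{i,t}$ be the number of fresh pages of site $i$ just before the downloads of cycle $t$.

*Step 1: a good event.* Apply Lemma 4 to line [1] of cycle $t$, with $C$ the set of fresh pages of site $i$. It gives $G_{i,t}s_i/N_i\le2(U_i+\lambda)$, and hence $w_{i,t}\ge G_{i,t}/2+\lambda$.

For $\tau<t$, apply it also to $C_i(\tau,t)$ and the rounds of cycles $\tau,\dots,t-1$. Every $c_k$ is at least $m_i(\tau,t)$. Every page counted by $H$ is still fresh in cycle $t$, so $H\le G_{i,t}$. Combining the two applications,
$$m_i(\tau,t)\,S_i(\tau,t-1)\le2(G_{i,t}+\lambda)\le4w_{i,t}.\tag{6}$$
We have used at most $MT^2$ events. So (6) holds for all $i$ and all $\tau<t$, except with probability $MT^2e^{-\lambda}\le1/n$. Steps 2–4 assume that it does.

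*Step 2: charging the deficit.* Let $d_{i,t}$ be the sum of $f_{p,t}(y)$ over the pages of site $i$ that are stale for the policy at the end of cycle $t$. The oracle's total advantage over the policy is at most $\sum_{i,t}d_{i,t}$. Each such page has
$$f_{p,t}(y)=\min\Big\{1,\sum_{\tau\le t:\ p\in C_i(\tau,t)}y_{i,\tau}\Big\},$$
and it is counted in $m_i(\tau,t)$ for every $\tau$ in this sum.

Call a pair $\tau<t$ *old* at site $i$ if $S_i(\tau,t-1)\ge1/\kappa$, and *young* otherwise. The sets $C_i(\tau,t)$ grow with $\tau$. So the stale pages that lie in $C_i(\tau,t)$ for some old $\tau$ are all counted in $m_i(\tau^\circ,t)$, where $\tau^\circ$ is the largest old $\tau$. By (6), there are at most $4\kappa w_{i,t}$ of them.

For the other stale pages we bound the minimum by the sum. This gives
$$d_{i,t}\le4\kappa w_{i,t}+N_iy_{i,t}+\sum_{\tau:\ (\tau,t)\text{ young}}y_{i,\tau}\,m_i(\tau,t).\tag{7}$$

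*Step 3: exponential growth.* Fix $i$ and $\tau$. The cycles $t$ for which $(\tau,t)$ is young form an interval $\tau+1,\dots,\tau+h$, possibly empty. For these cycles put $\zeta_t=m_i(\tau,t)/(4N_iP_t)$. Since $P_t\ge4$, we have $\zeta_t\le1/16$.

If $m_i(\tau,t)>0$, then line [3] of cycle $t$ did not download the whole site, so its share was at least $w_{i,t}/(N_iP_t)$. By (6),
$$S_i(\tau,t)\ge(1+\zeta_t)\,S_i(\tau,t-1).$$
This also holds when $m_i(\tau,t)=0$. Now $S_i(\tau,\tau)\ge r/4$ and $S_i(\tau,\tau+h)\le1/\kappa+2\le3/\kappa$. Taking logarithms and using $\ln(1+\zeta_t)\ge\zeta_t/2$, we get
$$\sum_{t=\tau+1}^{\tau+h}\frac{m_i(\tau,t)}{P_t}\le8N_i\Lambda.\tag{8}$$

*Step 4: removing the factors $P_t$.* For $\tau<T$, let $P^*_\tau$ be the largest harmonic mean of $P_{\tau+1},\dots,P_{\tau+l}$, over $1\le l\le T-\tau$.

The sequence $m_i(\tau,t)$ is nonincreasing in $t$. On the young interval it is therefore a nonnegative combination of indicators of intervals $\{\tau+1,\dots,\tau+l\}$. Each such interval satisfies $l\le P^*_\tau\sum_{t=\tau+1}^{\tau+l}1/P_t$. So (8) implies
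$$\sum_{t=\tau+1}^{\tau+h}m_i(\tau,t)\le8N_i\Lambda P^*_\tau.\tag{9}$$

The Hardy–Littlewood maximal inequality [8] states that every nonnegative sequence $(b_t)$ satisfies
$$\sum_\tau\Big(\max_l\frac1l\sum_{t=\tau+1}^{\tau+l}b_t\Big)^2\le4\sum_tb_t^2.$$
A harmonic mean is at most the square of the average of the square roots. Taking $b_t=\sqrt{P_t}$ thus gives $\sum_\tau P^*_\tau\le4\sum_tP_t$.

Now sum (7), using (9), $\sum_iN_iy_{i,\tau}\le\kappa R$ and $RP_t=4(R+W_t)$:
$$\sum_{i,t}d_{i,t}\le4\kappa\sum_tW_t+\kappa RT+32\kappa\Lambda R\sum_tP_t\le132\,\kappa\Lambda\sum_t(R+W_t).$$

*Step 5: expectations.* The quantity $U_iN_i/s_i$ is an unbiased estimate of $G_{i,t}$, and $N_i/s_i\le4/r$. Downloads never reduce the number of fresh pages. Hence
$$\sum_t\mathbb EW_t\le nTF+8\lambda MT/r.$$
Line [1] alone guarantees $F\ge r/4$, so $RT\le4nTF$. Dividing by $nT$ and adding the probability that (6) fails,
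$$F^*(R')-F\le132\,\kappa\Lambda\Big(5F+\frac{8\lambda}{Nr}\Big)+\frac1n.$$
Finally, $1/n\le\kappa r\le4\kappa F$. This proves the first inequality, and the second follows by taking $R'=R$. ■

### A.4 Lower bounds

**Proof of Theorem 5** In the fractional buffering problem there are $M$ buffers of capacity 1. At each integer time the input may fill any of the buffers. Between consecutive times, a deterministic online algorithm removes a total load of at most 1.

Bienkowski's construction [4, Sections 3–4] shows the following. For every $\delta>0$ there are $M$ and $l$ such that every such algorithm has an input with these properties:

- all buffers are filled at time 0, and nothing arrives after time $l$;
- the algorithm removes at most $1-1/e+\delta$ times as much as the best integral offline algorithm.

The offline algorithm removes at least $M$ units, and we may assume that it finishes within $T_0=l+M$ steps.

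Identify buffers with sites, and let filling a buffer mean changing every page of the site. Given a notified policy, let the load of a buffer be the expected fraction of stale pages in its site. The loads are determined by the input so far. In each cycle their total falls by the expected number of detections divided by $N$, which is at most 1. The policy thus defines a deterministic online fractional algorithm. Conversely, an integral offline algorithm defines a site schedule with $N$ detections per unit removed.

Build the history in blocks of $T_0$ cycles. Each block starts by changing all pages. With the earlier blocks fixed, the policy defines a fractional algorithm for the next block, continued arbitrarily after the block ends. Use the input above for that algorithm. Summing over blocks gives the theorem with $c=M/T_0$. ■

**Proof of Theorem 6** Put $L=\lceil6/\alpha\rceil$, $c=\alpha/(4L^3)$ and $h=\lfloor1/(rL^3)\rfloor$. The hypotheses give $1/(2rL^3)\le h\le N$.

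Divide the sites into $K=rM$ bundles of $1/r$ sites, so that $R=KN$. Divide time into blocks of $L$ cycles. Independently for each block and bundle, choose a uniform site of the bundle and a uniform set of $h$ *hot* pages in it. The hot pages change before every cycle of the block, and no other page changes. Downloading the chosen sites shows that $CR^*\ge h/N$ for every outcome.

Say that a bundle is *found* in a block if the policy downloads one of its hot pages during the block. Fix the policy's random choices, the earlier blocks and the hot pages of the other bundles. Until the bundle is found, the policy behaves as it would if the bundle had no hot pages in this block.

Each page is hot with probability $rh/N$. So the bundle is found within its first $NL^2$ downloads of the block with probability at most $NL^2\cdot rh/N\le1/L$. At most $RL/(NL^2)=K/L$ bundles receive more downloads than that. The expected number of bundles found is therefore at most $2K/L$.

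A version born before the last cycle of a block lives for one cycle, so it can be detected only if its bundle is found. The last cycle contributes $hK$ versions. Among the versions born in a block, the policy thus detects in expectation at most $hK+hL\cdot2K/L=3hK$.

Some history therefore has $CR\le3h/(NL)\le\alpha h/(2N)$. For this history,
$$\alpha\,CR^*-CR\ge\frac{\alpha h}{2N}\ge\frac c{Nr}.\qquad■$$

**Proof of Theorem 7** Let all pages change before cycle 1. Before each later cycle, each site independently changes all its pages with probability $1/2$.

A download is independent of later changes. It therefore keeps its page fresh for at most $1+\frac12+\frac14+\dots=2$ cycles in expectation. Averaging over histories, $\mathbb EF\le2r$.

Divide the sites into bundles of $2^h$. In each cycle $t=2,\dots,T-h+1$, the oracle looks in each bundle for a site that changed just before $t$ and will not change before any of the next $h-1$ cycles. It downloads one such site if there is one, which uses at most $R'$ downloads in total.

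Such a site exists with probability $1-(1-2^{-h})^{2^h}\ge0.6$. Downloading it keeps $N$ pages fresh for $h$ cycles, and different downloads concern different versions. Hence
$$\mathbb EF^*(R')\ge0.6\,h\,2^{-h}\,\frac{T-h}T\ge\frac h{2^{h+1}}.$$
Since $rR'/R=2^{-h}$, the expectation of $F^*(R')-\frac{hR'}{8R}F$ is at least $h/2^{h+1}-h/2^{h+2}=h/2^{h+2}$. Some history attains at least this value. ■
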